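\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DA}{\mathcal{D}(A)}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Weak Continuity of Supremum Costs and a Sharp Boundary Weight for the
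Stochastic Navier--Stokes Equation in 2D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost $J(\phi)=\E\esssup_{t\le T}F(t,u_\phi,\phi(t,u_\phi))$ for
the 2D stochastic Navier--Stokes equation in a smooth bounded domain, with
no-slip boundary, Lipschitz noise of linear growth, and equi-Lipschitz
feedback laws $\phi$. For data in $L^4(\Omega;H)\cap L^2(\Omega;V)$,
continuity of $J$ in operator norm was known for costs growing like
$\log^r(1+\|u\|_V)$ with $r<1$. We allow the growth
$\|u\|_H^4+\|\rho\nabla u\|_{L^2}^2+\log^2(1+\|u\|_V)$, where $\rho$ is the
distance to the boundary. If $F$ does not depend on the control, weak
convergence of the laws suffices. If $F$ is quasiconvex in the control, an
optimal deterministic law exists without a compactness assumption. The
underlying moment bound fails when $\rho$ is replaced by $\rho^a$ with
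$0\le a<1$, and $\E\sup_{t\le T}\|u\|_V^2$ can be infinite for data in the
above class.
\end{abstract}

\section{Introduction}

Let $\OO\subset\R^2$ be a smooth bounded domain and let $\nu,T>0$. We are
concerned with feedback control of the stochastic Navier--Stokes equation
(SNSE)
\begin{equation}\label{snse}
\begin{aligned}
du+(u\cdot\nabla u+\nabla\Pi-\nu\Delta u)\,dt&=\phi(t,u)\,dt+g(t,u)\,d\WW,\\
\nabla\cdot u=0,\qquad u|_{\partial\OO}&=0,\qquad u(0)=u_0 .
\end{aligned}
\end{equation}
Here $u=u_\phi$ is the velocity, $\Pi$ is the pressure and $\phi$ is the
feedback law. The coefficient $g$ is Lipschitz in the energy space $H$ and in
the enstrophy space $V$, and may grow linearly. Solutions are constructed on a
given stochastic basis and have continuous paths in $V$, as in \cite{GZ}.

Optimal feedback for the SNSE with time-integrated costs was studied by Lisei
\cite{L}. Later existence results cover second grade fluids \cite{CP}, fully
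locally monotone equations \cite{Z}, and compact sets of Dirichlet boundary
controls \cite{PNU}. A cost that involves the largest vorticity along the path
is harder to treat, because $\langle B(u,u),Au\rangle$ need not vanish in the
presence of a no-slip wall. Kukavica and Vicol \cite{KV} bounded a doubly
logarithmic moment of $\sup_t\|u\|_V$. Kukavica, U\u{g}urlu and Ziane
\cite{KUZ} improved this to $\E\sup_t\log(1+\|u\|_V^2)<\infty$. Polynomial
bounds in $V$ are usually obtained only up to stopping times \cite{GZ,BP}.

The work closest to ours is that of U\u{g}urlu \cite{U}. For
$u_0\in L^4(\Omega;H)\cap L^2(\Omega;V)$ and $\LL$ Lipschitz on $V\times H$,
its main theorem states that
\begin{equation}\label{oldcost}
J(\phi)=\E\sup_{t\le T}\log^r\big(1+\LL(t,u_\phi(t),\phi(t,u_\phi(t)))\big),
\qquad 0<r<1,
\end{equation}
is continuous along linear feedback laws that converge in the operator norm of
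$V$, uniformly in time. Optimal laws are then obtained in compact sets of
controls. Under the same assumptions on $g$ and $u_0$, and for a larger class
of equi-Lipschitz nonlinear laws, we prove the following.

\begin{enumerate}
\item \emph{No logarithm is needed away from the wall.} With
$\rho=\dist(\cdot,\partial\OO)$, the cost may grow like
$\|u\|_H^4+\int_\OO\rho^2|\nabla u|^2+\log^2(1+\|u\|_V)$
(Theorem~\ref{main}). This includes the expected maximum of the enstrophy in
any interior region. For data bounded in $V$, every power of this quantity is
allowed. No smallness or sublinear growth is required of the noise.

\item \emph{Weak convergence of the laws is enough} for costs of this growth
that depend only on time and state. Costs that are quasiconvex in the control
are weakly lower semicontinuous, and they attain their minimum over all
deterministic admissible laws (Corollary~\ref{exist}).

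\item \emph{The cost \eqref{oldcost} has the modulus of continuity}
$C|\log\delta|^{r-2}$, for all $0<r<2$ (Theorem~\ref{rate}).

\item \emph{The power of $\rho$ is sharp.} Moments of
$\|\rho^a\nabla u\|_{L^2}$ are not propagated uniformly in time for any
$0\le a<1$, even if $g=0$ and $\phi=0$ (Theorem~\ref{sharp}).
\end{enumerate}

It was asked in \cite[Section~1]{KUZ} whether the Galerkin approximations
satisfy $\E\sup_t\|u-u^n\|_V^2\to0$. The case $a=0$ of the last item gives a
negative answer in the class of data considered there. Our example uses a
heavy tail of $\|u_0\|_V$. We do not decide whether the unweighted norm
$\sup_t\|u\|_V$ has polynomial moments when $u_0$ is bounded in $V$.

The main step is a weighted estimate for the vorticity. The weight $\rho$
removes the unknown vorticity flux through the wall. The transport term that it
creates grows only like the cube root of the weighted enstrophy, so no
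exponential of the dissipation appears.

Several of our tools are borrowed. The weak convergence we use is the integral
convergence of averaging theory; see \cite{A} for ordinary differential
equations, including the compactness of equi-Lipschitz classes, and
\cite{CL,LYL} for averaging of SPDEs in the energy norm. The harmonic pressure
in Lemma~\ref{tri} is the Stokes pressure of \cite{LLP}. Applying It\^o's
formula to $\log(1+\|u\|_V^2)$ is the method of \cite{KUZ}. Combining
convergence in probability with uniform integrability follows \cite{KUZ,U}.
The sources of the ideas in the counterexample are given in the Appendix.

Section~2 fixes the setting. Section~3 states and proves the results, apart
from well-posedness and one deterministic lemma, which are proved in
Section~4.

\section{Functional Setting}

\subsection{Deterministic Framework}

Let $\mathcal V$ be the space of divergence-free fields in
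$C_c^\infty(\OO)^2$, and let $H$ and $V$ be its closures in $L^2$ and $H^1$.
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and
inner product, so that $\|v\|_H=\|v\|$, and we set $\|v\|_V=\|\nabla v\|$. Let
$P_H$ be the Leray projector, $B(u,v)=P_H(u\cdot\nabla v)$, and
$A=-P_H\Delta$ with $\DA=V\cap H^2$. The eigenvalues of $A$ are
$0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $e_k$. We
put $v^\perp=(-v_2,v_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and
$\curl v=\partial_1v_2-\partial_2v_1$. The function
$\rho(x)=\dist(x,\partial\OO)$ is Lipschitz and $|\nabla\rho|=1$ a.e.

We use the inequalities of Ladyzhenskaya and Hardy,
\begin{equation}\label{LH}
\|f\|_{L^4}\le C\|f\|^{1/2}\|\nabla f\|^{1/2},\qquad
\|f/\rho\|\le C\|\nabla f\|,\qquad f\in H^1_0(\OO).
\end{equation}
For $u,v\in V$ we have $\langle B(u,v),v\rangle=0$. For $v\in\DA$ we have
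$\|v\|_{H^2}\le C\|Av\|$ and
$\|v\|_{L^\infty}+\|\nabla v\|_{L^4}\le C\|v\|_V^{1/2}\|Av\|^{1/2}$
(see \cite{CF}). Hence
\begin{equation}\label{Bbound}
\|B(u,v)\|+\|B(v,u)\|\le C\|u\|_V\|v\|_V^{1/2}\|Av\|^{1/2},
\qquad u\in V,\ v\in\DA .
\end{equation}
The identity $\|\nabla f\|^2=\|\curl f\|^2+\|\nabla\cdot f\|^2$ on
$H_0^1(\OO)^2$, applied to $v$ and to $\rho v$, gives
\begin{equation}\label{divcurl}
\|v\|_V=\|\curl v\|,\qquad \|\rho\nabla v\|\le\|\rho\curl v\|+3\|v\|,
\qquad v\in V.
\end{equation}
If $f\in L^2(0,T;H)$, then $y(t)=\int_0^te^{-\nu(t-s)A}f(s)\,ds$ belongs to
$C([0,T];V)$ and
\begin{equation}\label{stokes}
\sup_{t\le T}\|y\|_V^2+\int_0^T\|Ay\|^2dt\le C\int_0^T\|f\|^2dt .
\end{equation}
The size of both data and costs will be measured by
\begin{equation}\label{gauge}
\Lambda(v)=1+\|v\|^2+\|\rho\nabla v\|+\log(1+\|v\|_V),\qquad v\in V.
\end{equation}

\subsection{Stochastic Framework}

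The basis $(\Omega,\FF,(\FF_t),\PP)$ satisfies the usual conditions and
carries a sequence $\WW=(W_k)$ of independent $(\FF_t)$-Brownian motions. For
a Hilbert space $X$ and $G=(G_k)\in\ell^2(X)$ we write
$G\,d\WW=\sum_kG_k\,dW_k$. The letters $M,M_0,M_1,\dots$ denote real
continuous local martingales that start at $0$, and $[M]$ is the quadratic
variation. The Burkholder--Davis--Gundy (BDG) inequality reads
$\E\sup_{s\le t}|M(s)|^q\le C_q\E[M]_t^{q/2}$ for $q>0$. If $c>0$ is a
constant and $c+M\ge0$, then $c+M$ is a supermartingale, and so
\begin{equation}\label{maximal}
\PP\Big(\sup_{t\le T}(c+M(t))\ge\lambda\Big)\le c/\lambda,\qquad\lambda>0.
\end{equation}

We use the local form of the variational It\^o formula
(\cite{KR}; see also \cite[Theorem~4.2.5]{LR}). Let
$X_1\subset X\subset X_1'$ be a Gelfand triple of Hilbert spaces. Suppose that
$dz=f\,dt+G\,d\WW$ in $X_1'$, that $z(0)\in X$, and that the progressive
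processes $z,f,G$ are a.s.\ square integrable in time with values in $X_1$,
$X_1'$, $\ell^2(X)$ respectively. Then $z$ is continuous in $X$ and
\begin{equation}\label{ito}
d\|z\|_X^2=\big(2\langle f,z\rangle_{X_1',X_1}+\|G\|_{\ell^2(X)}^2\big)dt
+2\sum_k(z,G_k)_X\,dW_k .
\end{equation}
Our triples are $V\subset H\subset V'$, $\DA\subset V\subset H$ and
$H_0^1\subset L^2\subset H^{-1}$.

\subsection{Conditions on the Noise}

Fix $K>0$. Throughout, $g:[0,T]\times H\to\ell^2(H)$ is measurable and maps
$[0,T]\times V$ into $\ell^2(V)$. For both $X=H$ and $X=V$ we assume
\begin{equation}\label{noise}
\|g(t,0)\|_{\ell^2(X)}\le K,\qquad
\|g(t,v)-g(t,v')\|_{\ell^2(X)}\le K\|v-v'\|_X,\qquad v,v'\in X .
\end{equation}
These are the growth and Lipschitz conditions of \cite{U}. Unless we say
otherwise, constants depend only on $\OO,\nu,T,K$ and the exponents involved.

\subsection{Notion of Solution}

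\begin{Definition}
The class $\UU$ of admissible laws consists of the random maps
$\phi:[0,T]\times V\to H$ such that $\phi(\cdot,v)$ is progressively
measurable for every $v$, and
\begin{equation}\label{laws}
\|\phi(t,0)\|\le K,\qquad\|\phi(t,v)-\phi(t,v')\|\le K\|v-v'\|_V
\end{equation}
for all $t,v,v'$. The deterministic laws form the subclass $\UU_0$. We say
that $\phi_n$ \emph{converges weakly} to $\phi$, and write
$\phi_n\rightharpoonup\phi$, if
\begin{equation}\label{weak}
\int_0^t\langle\phi_n(s,v)-\phi(s,v),h\rangle\,ds\to0\quad\text{in probability}
\end{equation}
for all $t\in[0,T]$, $v\in V$ and $h\in H$.
\end{Definition}

An admissible law may be nonlinear, may depend on $\nabla v$, and need not
take values in $V$. Weak convergence permits oscillation in time and in space.
For example, $K\sin(nt)e_1\rightharpoonup0$ and $Ke_n\rightharpoonup0$.

\begin{Definition}
Let $u_0$ be an $\FF_0$-measurable $V$-valued random variable and let
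$\phi\in\UU$. A solution of \eqref{snse} is an adapted process $u$ with paths
in $C([0,T];V)\cap L^2(0,T;\DA)$ such that, a.s.\ and for all $t\le T$,
\begin{equation}\label{eq}
u(t)+\int_0^t\big(\nu Au+B(u,u)-\phi(s,u)\big)ds=u_0+\int_0^tg(s,u)\,d\WW
\quad\text{in }H.
\end{equation}
\end{Definition}

\begin{Proposition}\label{wp}
For every such $u_0$ and $\phi$ there is a unique solution $u_\phi$.
\end{Proposition}

This is a routine variant of known results; a proof is in the Appendix.

\section{Main Result}

Let $F:[0,T]\times V\times H\to[0,\infty)$ be a Borel function. We always
assume that $F(t,\cdot,\cdot)$ is uniformly continuous on each bounded subset
of $V\times H$, with a modulus independent of $t$. The cost of $\phi\in\UU$ is
\begin{equation}\label{cost}
J(\phi)=\E S_\phi,\qquad
S_\phi=\esssup_{t\in[0,T]}F\big(t,u_\phi(t),\phi(t,u_\phi(t))\big).
\end{equation}
The essential supremum is the ordinary one when $F$ and $\phi$ are continuous
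in time. Our assumption on the datum is that, for some $p>0$,
\begin{equation}\label{data}
\E\,\Lambda(u_0)^p<\infty .
\end{equation}
This holds with $p=2$ if $u_0\in L^4(\Omega;H)\cap L^2(\Omega;V)$, and with
every $p$ if $u_0$ is bounded in $V$.

\begin{Theorem}\label{main}
Assume \eqref{noise} and \eqref{data}, and let $\phi_n\rightharpoonup\phi$ in
$\UU$. Then $z_n=u_{\phi_n}-u_\phi$ satisfies
\begin{equation}\label{conv}
\E\sup_{t\le T}\Big(\|z_n\|^{2p}+\|\rho\nabla z_n\|^p
+\log^p(1+\|z_n\|_V)\Big)\to0 .
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}[(i)]
\item Suppose that there is a constant $C_F$ such that
\begin{equation}\label{growth}
F(t,v,\phi_n(t,v))\le C_F\,\Lambda(v)^p\qquad\text{for all }n,t,v .
\end{equation}
If $F$ does not depend on its third argument, then
$J(\phi_n)\to J(\phi)<\infty$.
\item The same conclusion holds for any $F$ satisfying \eqref{growth},
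provided that $\esssup_t\|\phi_n(t,v)-\phi(t,v)\|\to0$ in probability for each
fixed $v\in V$.
\item If each $F(t,v,\cdot)$ is quasiconvex, that is, has convex sublevel
sets, then $J(\phi)\le\liminf_nJ(\phi_n)$. No growth condition is needed here.
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{compare}
Let $\LL:[0,T]\times V\times H\to[0,\infty)$ be Borel and Lipschitz on
$V\times H$ uniformly in $t$, with $\LL(\cdot,0,0)$ bounded. By \eqref{laws},
$F=\log^r(1+\LL)$ satisfies \eqref{growth} whenever $0<r\le p$. The laws of
\cite{U} belong to $\UU$ for a suitable $K$, and the convergence assumed there
implies the one in (ii), which in turn implies \eqref{weak}. Thus (ii) with
$p=2$ recovers the main theorem of \cite{U} and extends its range from $r<1$
to $r\le2$.

For the same data, (i) applies to
\[
\E\sup_{t\le T}\int_\OO\rho^2|\curl u_\phi|^2dx\qquad\text{and}\qquad
\E\sup_{t\le T}\int_{\OO'}|\curl u_\phi|^2dx,\quad\OO'\Subset\OO .
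\]
In (ii) one may add the penalty $\|h\|^2$ to these integrands if
$\|\phi_n(t,v)\|\le C(1+\|v\|)$. The restriction on $F$ in (i) cannot be
dropped, as $F=\|h\|$ and $\phi_n=Ke_n$ show.
\end{Remark}

For logarithmic costs the continuity is quantitative.

\begin{Theorem}\label{rate}
Assume \eqref{noise} and \eqref{data}. Let $F=\log^r(1+\LL)$, with $\LL$ as in
Remark~\ref{compare} and $0<r<p$. If $0<\delta\le\frac12$ and
$\phi,\psi\in\UU$ satisfy $\|\phi(t,v)-\psi(t,v)\|\le\delta(1+\|v\|_V)$ for
all $t,v$, then
\[
|J(\phi)-J(\psi)|\le C|\log\delta|^{r-p}.
\]
Here $C$ also depends on $\LL$ and on $\E\Lambda(u_0)^p$.
\end{Theorem}

The next theorem shows that Theorem~\ref{main} becomes false if $\rho$ is
replaced in \eqref{gauge} by $\rho^a$ with $0\le a<1$.

\begin{Theorem}\label{sharp}
Let $0\le a<1$ and $p>0$, and take $g=0$ and $\phi=0$. On a suitable
stochastic basis there is an initial datum $u_0$ with values in $\mathcal V$
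such that
\[
\E\Lambda(u_0)^q<\infty\ \text{ for all }q>0,\qquad
\E\|\rho^a\nabla u_0\|^p<\infty,\qquad
\E\sup_{t\le T}\|\rho^a\nabla u(t)\|^p=\infty .
\]
\end{Theorem}

For $a=0$ and $p=2$, this datum lies in $L^4(\Omega;H)\cap L^2(\Omega;V)$. Its
spectral Galerkin approximations obey $\|u^n(t)\|_V^2\le\lambda_n\|u_0\|^2$.
Therefore $\E\sup_t\|u-u^n\|_V^2=\infty$ for every $n$, as announced in the
Introduction. For $a>0$ we do not claim that $u_0\in L^2(\Omega;V)$.

The proofs begin with an estimate of the nonlinear term.

\begin{Lemma}\label{tri}
For $v\in\DA$ we have $|\langle B(v,v),Av\rangle|\le C\|v\|_V^2\|Av\|$.
\end{Lemma}

\begin{proof}
Write $Av=-\Delta v+\nabla\Pi$, where $\nabla\Pi=(I-P_H)\Delta v$. Then
$\|\nabla\Pi\|\le C\|Av\|$, and taking the divergence shows that $\Pi$ is
harmonic. The mean value property on the disc with centre $x$ and radius
$\rho(x)$ gives $\rho(x)|\nabla\Pi(x)|\le\|\nabla\Pi\|$.

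Let $\omega=\curl v$. Then
$v\cdot\nabla v=\frac12\nabla|v|^2+\omega v^\perp$ and
$\Delta v=\nabla^\perp\omega$. Gradients are orthogonal to $Av$, and
$\int\omega v^\perp\cdot\nabla^\perp\omega=\frac12\int v\cdot\nabla\omega^2=0$.
Consequently
\[
|\langle B(v,v),Av\rangle|=\Big|\int_\OO\omega\,v^\perp\cdot\nabla\Pi\,dx\Big|
\le\|\omega\|\,\|v/\rho\|\,\|\rho\nabla\Pi\|_{L^\infty},
\]
and Hardy's inequality finishes the proof.
\end{proof}

We come to the central estimate. Set
\[
\EE_\phi=1+\sup_{t\le T}\|u_\phi\|^2+\int_0^T(1+\|u_\phi\|_V^2)\,dt,\qquad
N_\phi=\EE_\phi+\sup_{t\le T}\Lambda(u_\phi(t)).
\]

\begin{Theorem}\label{moments}
Assume \eqref{noise}. For every $q>0$ and every $\phi\in\UU$,
\begin{equation}\label{cond}
\E[N_\phi^q\mid\FF_0]\le C_q\,\Lambda(u_0)^q\qquad\text{a.s.}
\end{equation}
If \eqref{data} holds, the family $\{N_\phi^p:\phi\in\UU\}$ is uniformly
integrable.
\end{Theorem}

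\begin{proof}
By the conditional Jensen inequality we may take $q\ge2$. Let
$\Gamma\in\FF_0$ be an event on which $\|u_0\|_V$ is bounded, and write
$\E_\Gamma X=\E[\mathbf 1_\Gamma X]$. It suffices to prove
$\E_\Gamma N_\phi^q\le C_q\E_\Gamma\Lambda(u_0)^q$ with $C_q$ independent of
$\Gamma$. The BDG inequality holds for $\E_\Gamma$, since $\mathbf 1_\Gamma M$
is again a local martingale. We stop all processes when $\|u\|_V$ reaches a
large level, so that the quantities absorbed below are finite. The constants do
not depend on this level, and monotone convergence removes it. Write
$u=u_\phi$, $\EE=\EE_\phi$ and $Z=\|u\|_V^2$.

\emph{Step 1: the energy.} By \eqref{ito}, \eqref{noise} and \eqref{laws},
\[
d\|u\|^2+\nu Z\,dt\le C(1+\|u\|^2)\,dt+dM_0,\qquad
d[M_0]\le C(1+\|u\|^2)^2dt .
\]
The BDG and H\"older inequalities give
\[
\E_\Gamma\Big(1+\sup_{s\le t}\|u\|^2+\int_0^tZ\,ds\Big)^q
\le C\E_\Gamma(1+\|u_0\|^2)^q+C\int_0^t\E_\Gamma(1+\|u\|^2)^q\,ds .
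\]
Gronwall's lemma yields
\begin{equation}\label{energy}
\E_\Gamma\EE^q\le C\,\E_\Gamma\Lambda(u_0)^q .
\end{equation}

\emph{Step 2: the weighted enstrophy.} The curl is bounded from $L^2$ to
$H^{-1}$ and annihilates gradients. Applying it to \eqref{eq}, we find that
$\omega=\curl u\in L^2(0,T;H^1)$ satisfies
\[
d\omega=\big(\nu\Delta\omega-u\cdot\nabla\omega+\curl\phi(t,u)\big)dt
+\curl g(t,u)\,d\WW\qquad\text{in }H^{-1}(\OO).
\]
Multiplication by $\rho$ is bounded from $H^1$ to $H_0^1$, and by duality it
is bounded on $H^{-1}$. Thus \eqref{ito} applies to $\zeta=\rho\omega$ in the
triple $H_0^1\subset L^2\subset H^{-1}$. We have
\[
\nabla\omega\cdot\nabla(\rho^2\omega)=|\nabla\zeta|^2-\omega^2,\qquad
-\int_\OO(u\cdot\nabla\omega)\rho^2\omega\,dx
=\int_\OO\zeta\omega\,u\cdot\nabla\rho\,dx .
\]
Hence $Y=\|\zeta\|^2$ satisfies
\begin{align*}
dY+2\nu\|\nabla\zeta\|^2dt
={}&\Big(2\nu Z+2\int_\OO\zeta\omega\,u\cdot\nabla\rho\,dx
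-2\langle\phi(t,u),\nabla^\perp(\rho\zeta)\rangle\Big)dt\\
&+\sum_k\|\rho\curl g_k(t,u)\|^2dt+dM_1,
\end{align*}
where $dM_1=2\sum_k\langle\zeta,\rho\curl g_k(t,u)\rangle\,dW_k$. By
\eqref{noise}, the It\^o correction is at most $C(1+Z)$, and
$d[M_1]\le CY(1+Z)\,dt$. By \eqref{laws} and Poincar\'e's inequality, the
feedback term is at most $\nu\|\nabla\zeta\|^2+C(1+Z)$. For the transport
term, \eqref{LH} and Young's inequality give
\begin{align*}
2\Big|\int_\OO\zeta\omega\,u\cdot\nabla\rho\,dx\Big|
\le2\|u\|_{L^4}\|\omega\|\|\zeta\|_{L^4}
&\le C\|u\|^{1/2}Z^{3/4}Y^{1/4}\|\nabla\zeta\|^{1/2}\\
&\le\nu\|\nabla\zeta\|^2+C\|u\|^{2/3}Y^{1/3}Z .
\end{align*}
Let $Y^*=\sup_{t\le T}Y$. Integration in time shows that
\[
Y^*\le Y(0)+C\EE+C\EE^{4/3}(Y^*)^{1/3}+\sup_{t\le T}|M_1| .
\]
Since $\EE\ge1$, Young's inequality gives
$Y^*\le C(Y(0)+\EE^2+\sup_t|M_1|)$. We raise this to the power $q/2$ and use
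the BDG inequality with $[M_1]_T\le C\EE Y^*$:
\begin{align*}
\E_\Gamma(Y^*)^{q/2}
&\le C\E_\Gamma\big(Y(0)^{q/2}+\EE^q\big)+C\E_\Gamma(\EE Y^*)^{q/4}\\
&\le C\E_\Gamma\big(Y(0)^{q/2}+\EE^q\big)+\tfrac12\E_\Gamma(Y^*)^{q/2}.
\end{align*}
As $Y(0)\le2\|\rho\nabla u_0\|^2$, we conclude from \eqref{divcurl} and
\eqref{energy} that
\[
\E_\Gamma\sup_{t\le T}\|\rho\nabla u\|^q\le C\,\E_\Gamma\Lambda(u_0)^q .
\]

\emph{Step 3: the logarithm.} Apply \eqref{ito} in $V$. Lemma~\ref{tri} and
Young's inequality give
\[
dZ\le C(1+Z)^2dt+dM_2,\qquad d[M_2]\le C(1+Z)^2dt .
\]
The logarithm is increasing and concave, so the scalar It\^o formula yields
\[
\log(1+Z(t))\le\log(1+Z(0))+C\EE+\int_0^t\frac{dM_2}{1+Z}.
\]
The last term has quadratic variation at most $CT$. By BDG and \eqref{energy},
$\E_\Gamma\sup_t\log^q(1+\|u\|_V)\le C\E_\Gamma\Lambda(u_0)^q$. This completes
the proof of \eqref{cond}.

\emph{Step 4: uniform integrability.} Using \eqref{cond} with $q=p$ and with
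$q=2p$, we get
\[
\sup_{\phi\in\UU}\E\big[N_\phi^p\mathbf 1_{\{N_\phi>R\}}\big]
\le C\,\E\min\big\{\Lambda(u_0)^p,\,R^{-p}\Lambda(u_0)^{2p}\big\}.
\]
Under \eqref{data}, the right side tends to $0$ as $R\to\infty$ by dominated
convergence.
\end{proof}

To compare two laws, we subtract the linear response to their difference along
one of the two trajectories.

\begin{Proposition}\label{stab}
Assume \eqref{noise} and \eqref{data}. For $\phi,\psi\in\UU$ put
$f(t)=\psi(t,u_\phi(t))-\phi(t,u_\phi(t))$ and
\[
y(t)=\int_0^te^{-\nu(t-s)A}f(s)\,ds,\qquad\eta=\int_0^T\|y\|_V\|Ay\|\,dt .
\]
Then, for $0<\delta\le\frac12$,
\begin{equation}\label{stabineq}
\PP\Big(\sup_{t\le T}\|u_\psi-u_\phi-y\|_V^2>\delta\Big)
\le C|\log\delta|^{-p}+\PP(\eta\ge\delta^{3/2}),
\end{equation}
where $C$ also depends on $\E\Lambda(u_0)^p$.
\end{Proposition}

\begin{proof}
Write $u=u_\phi$, $\tilde u=u_\psi$, $z=\tilde u-u$ and $w=z-y$. Put
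$b=\|y\|_V\|Ay\|$, and note that $\|y\|_V^2\le Cb$. The process $w$ is
adapted, $w(0)=0$, and
\[
dw+\big(\nu Aw+B(\tilde u,z)+B(z,u)\big)dt
=\big(\psi(t,\tilde u)-\psi(t,u)\big)dt+\big(g(t,\tilde u)-g(t,u)\big)d\WW .
\]
Let $R=\delta^{-1/28}>1$. As long as $\|u\|_V+\|\tilde u\|_V\le R$, we obtain
from \eqref{LH}, \eqref{Bbound} and $\langle B(\tilde u,w),w\rangle=0$ that
\begin{align*}
\|B(\tilde u,z)+B(z,u)\|&\le CR\big(\|w\|_V^{1/2}\|Aw\|^{1/2}+b^{1/2}\big),\\
|\langle B(\tilde u,z)+B(z,u),w\rangle|
&\le C\|u\|_V\|w\|\|w\|_V+CRb^{1/2}\|w\| .
\end{align*}
Also $\|\psi(t,\tilde u)-\psi(t,u)\|\le K\|w\|_V+Cb^{1/2}$. For $X=H$ and
$X=V$, the noise coefficient has $\ell^2(X)$ norm at most $K\|w\|_X+Cb^{1/2}$.
Formula \eqref{ito} in $V$ and in $H$, with Young's inequality, now gives
\begin{align*}
d\|w\|_V^2&\le C_1R^4\big(\|w\|_V^2+b\big)dt+dM_3,\\
d\|w\|^2+\nu\|w\|_V^2dt&\le\big(C_2(1+\|u\|_V^2)\|w\|^2+CR^2b\big)dt+dM_4 .
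\end{align*}
Define
\[
\Xi=\|w\|_V^2+C_1\nu^{-1}R^4\|w\|^2,\qquad
\alpha(t)=C_2\int_0^t(1+\|u\|_V^2)\,ds .
\]
In $d\Xi$ the two terms $C_1R^4\|w\|_V^2dt$ cancel. Therefore
$d(e^{-\alpha}\Xi)\le C_3R^6b\,dt+dM$.

Let $\tau$ be the first time at which one of the inequalities
\[
\|u(t)\|_V+\|\tilde u(t)\|_V\ge R,\qquad\alpha(t)\ge\log R,\qquad
\int_0^tb\,ds\ge\delta^{3/2}
\]
holds, and let $\tau=T$ if there is no such time. Then
$0\le R^{-1}\Xi(t\wedge\tau)\le C_3R^6\delta^{3/2}+M(t\wedge\tau)$. By
\eqref{maximal},
\[
\PP\Big(\sup_{t\le\tau}\Xi>\delta\Big)\le C_3R^7\delta^{1/2}
=C_3\delta^{1/4}\le C|\log\delta|^{-p}.
\]
If $\tau<T$, then either $\eta\ge\delta^{3/2}$ or
$C(N_\phi+N_\psi)\ge\log R$. By Theorem~\ref{moments} and Markov's inequality,
the second event has probability at most $C|\log\delta|^{-p}$.
\end{proof}

\begin{Lemma}\label{paths}
Let $\phi_n\rightharpoonup\phi$ in $\UU$. Every subsequence has a further
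subsequence along which, almost surely,
$\phi_n(\cdot,v(\cdot))\to\phi(\cdot,v(\cdot))$ weakly in $L^2(0,T;H)$ for all
$v\in C([0,T];V)$.
\end{Lemma}

\begin{proof}
By a diagonal argument we may assume that the convergence in \eqref{weak}
holds on one event of full probability for a countable dense set of triples
$(t,v,h)$. By \eqref{laws}, it then holds on this event for all triples. The
functions $\mathbf 1_{[0,t]}h$ span a dense subspace of $L^2(0,T;H)$, and
$\phi_n(\cdot,v)$ is bounded in this space. The claim follows for constant
paths, and hence for step functions. By the uniform Lipschitz bound it passes
to uniform limits of step functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $u=u_\phi$ and $u_n=u_{\phi_n}$. Let $f_n,y_n,\eta_n$ be as in
Proposition~\ref{stab} with $\psi=\phi_n$. Take a subsequence as in
Lemma~\ref{paths} and fix a sample point in the corresponding event. Then
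$f_n\to0$ weakly in $L^2(0,T;H)$, and
$\sup_t\|f_n\|\le\kappa:=2K(1+\sup_t\|u\|_V)$.

For each $k$, the functions
\[
\langle y_n(t),e_k\rangle
=\int_0^te^{-\nu\lambda_k(t-s)}\langle f_n(s),e_k\rangle\,ds
\]
are equi-Lipschitz and tend to zero pointwise, hence uniformly. Also
$\|A^{3/4}y_n(t)\|\le C\kappa\int_0^t(t-s)^{-3/4}ds\le C\kappa$. It follows
that $\limsup_n\sup_t\|y_n\|_V\le C\kappa\lambda_m^{-1/4}$ for every $m$. Thus
$\sup_t\|y_n\|_V\to0$, and $\eta_n\to0$ by \eqref{stokes}.

Since we could start from any subsequence, both limits hold in probability
along the whole sequence. For any $\delta_0>0$ and
$0<\delta\le\min\{\delta_0,\frac12\}$, inequality \eqref{stabineq} gives
\[
\limsup_n\PP\Big(\sup_t\|z_n-y_n\|_V^2>\delta_0\Big)\le C|\log\delta|^{-p}.
\]
Letting $\delta\to0$, we obtain
\begin{equation}\label{prob}
\sup_{t\le T}\|u_n-u\|_V\to0\qquad\text{in probability}.
\end{equation}
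The random variables in \eqref{conv} therefore tend to zero in probability.
They are bounded by $C(N_{\phi_n}^p+N_\phi^p)$, which is uniformly integrable
by Theorem~\ref{moments}. This proves \eqref{conv}.

\emph{Parts (i) and (ii).} By \eqref{growth},
$S_{\phi_n}\le C_FN_{\phi_n}^p$. By Vitali's theorem it suffices to show that
every subsequence has a further subsequence along which $S_{\phi_n}\to S_\phi$
a.s. We may assume that \eqref{prob} holds a.s. In case (i), the claim then
follows from the uniform continuity of $F$ on bounded sets.

In case (ii) we may also assume that, a.s.,
$\esssup_t\|\phi_n(t,v)-\phi(t,v)\|\to0$ for all $v$ in a countable dense
subset of $V$. Given $\delta>0$, cover the compact set $u([0,T])$ by finitely
many balls of radius $\delta$ centred in that subset. Then \eqref{laws} gives
\[
\limsup_n\,\esssup_t\|\phi_n(t,u_n(t))-\phi(t,u(t))\|\le2K\delta .
\]
So the left side is zero, and the uniform continuity of $F$ applies again.

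\emph{Part (iii).} Pass to a subsequence along which $J(\phi_n)$ tends to its
lower limit, \eqref{prob} holds a.s., and the conclusion of Lemma~\ref{paths}
holds. Fix a sample point and put $h_n(t)=\phi_n(t,u(t))$. By \eqref{laws} and
the uniform continuity of $F$,
\[
\sup_t\big|F(t,u_n(t),\phi_n(t,u_n(t)))-F(t,u(t),h_n(t))\big|\to0 .
\]
Hence, if $c>\liminf_nS_{\phi_n}$, infinitely many $h_n$ belong to
\[
\{h\in L^2(0,T;H):F(t,u(t),h(t))\le c\text{ for a.e. }t\}.
\]
This set is convex and closed, so it contains the weak limit
$\phi(\cdot,u(\cdot))$. We conclude that $S_\phi\le\liminf_nS_{\phi_n}$ a.s.,
and Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
We use the notation of Proposition~\ref{stab}. By \eqref{stokes},
$\sup_t\|y\|_V^2+\eta\le C\delta^2N_\phi$, and therefore
$\PP(\eta\ge\delta^{3/2})\le C\delta^{p/2}$. Let
\[
G=\Big\{\sup_t\|u_\psi-u_\phi-y\|_V^2\le\delta\Big\}
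\cap\Big\{N_\phi\le\tfrac12|\log\delta|\Big\}.
\]
By \eqref{stabineq} and Markov's inequality,
$\PP(G^c)\le C|\log\delta|^{-p}$. On $G$ we have
$1+\|u_\phi\|_V\le\delta^{-1/2}$ and $\|y\|_V^2\le C\delta$, so that
\[
\|u_\psi-u_\phi\|_V+\|\psi(t,u_\psi)-\phi(t,u_\phi)\|\le C\delta^{1/2},
\qquad t\le T.
\]
The function $s\mapsto\log^r(1+s)$ is H\"older continuous on $[0,\infty)$ with
exponent $r\wedge1$. Hence $|S_\phi-S_\psi|\le C\delta^{(r\wedge1)/2}$ on $G$.
On $G^c$ we use $S_\phi+S_\psi\le C(N_\phi^r+N_\psi^r)$ and H\"older's
inequality. Altogether,
\[
|J(\phi)-J(\psi)|\le C\delta^{(r\wedge1)/2}+C\,\PP(G^c)^{1-r/p}
\le C|\log\delta|^{r-p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Let $u(\cdot\,;v)$ be the solution with $g=0$, $\phi=0$ and datum $v$.
Lemma~\ref{amplify} in the Appendix provides fields $v_j\in\mathcal V$,
$j\ge1$, such that
\[
m_j:=\|\rho^a\nabla v_j\|\ge\Lambda(v_j)^j\ge1,\qquad
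\sup_{t\le T}\|\rho^a\nabla u(t;v_j)\|\ge2^jm_j .
\]
Let $I$ be an $\FF_0$-measurable index with $\PP(I=j)=c\,(2^jm_j)^{-p}$, where
$c>0$ is the normalizing constant. Set $u_0=v_I$. Then
$\E\|\rho^a\nabla u_0\|^p=c\sum_j2^{-jp}<\infty$. Since
$\Lambda(v_j)^q\le m_j^p$ for $j\ge q/p$, every moment of $\Lambda(u_0)$ is
finite. On the other hand, each $j$ contributes at least $c$ to
$\E\sup_t\|\rho^a\nabla u\|^p$.
\end{proof}

We close the section with the optimization problem.

\begin{Corollary}\label{exist}
Assume \eqref{noise} and \eqref{data}, and let each $F(t,v,\cdot)$ be
quasiconvex. Then there is $\phi^*\in\UU_0$ such that
\[
J(\phi^*)=\min_{\phi\in\UU_0}J(\phi).
\]
The same holds on every nonempty subset of $\UU_0$ that is closed under weak
convergence. The minimum is finite if some competing law satisfies the bound
\eqref{growth}.
\end{Corollary}

\begin{proof}
By Theorem~\ref{main}(iii), it suffices to show that every sequence $(\phi_n)$
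in $\UU_0$ has a subsequence converging weakly to an element of $\UU_0$. Let
$\{v_j\}_{j\ge0}$ be dense in $V$, with $v_0=0$. Along a diagonal subsequence,
$\phi_n(\cdot,v_j)$ converges weakly in $L^2(0,T;H)$ to some $h_j$, for every
$j$. The constraints
\[
\|h_0(t)\|\le K,\qquad\|h_i(t)-h_j(t)\|\le K\|v_i-v_j\|_V
\qquad\text{for a.e. }t
\]
are convex and closed, so they are inherited from \eqref{laws}. Outside one
null set of times, $v_j\mapsto h_j(t)$ thus extends to a $K$-Lipschitz map
$\phi(t,\cdot):V\to H$. Put $\phi(t,\cdot)=0$ on the null set. Then
$\phi\in\UU_0$. The convergence \eqref{weak} holds for $v=v_j$, and by
\eqref{laws} for all $v$. The last assertion follows from
Theorem~\ref{moments}.
\end{proof}

\begin{Remark}
On $\UU_0$, weak convergence is also necessary for convergence of the
dynamics. Suppose that $u_{\phi_n}\to u_\phi$ in probability in $C([s,T];V)$
for every initial time $s<T$ and every deterministic datum $v\in V$. Let
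$\psi$ be a weak limit of a subsequence. By Theorem~\ref{main}, the laws
$\phi$ and $\psi$ produce the same solution $u$ from $(s,v)$. Hence
$\phi(t,u(t))=\psi(t,u(t))$ for a.e.\ $t>s$, and for these $t$,
\[
\|\phi(t,v)-\psi(t,v)\|\le2K\|u(t)-v\|_V .
\]
The right side tends to zero as $t\downarrow s$. Lebesgue's differentiation
theorem gives $\phi(\cdot,v)=\psi(\cdot,v)$ a.e. By the compactness just
proved, $\phi_n\rightharpoonup\phi$.
\end{Remark}

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{wp}]
The drift $D(t,v)=-\nu Av-B(v,v)+\phi(t,v)$ is progressively measurable and
continuous from $V$ to $V'$. By \eqref{LH}, \eqref{noise} and \eqref{laws},
and with $t$ suppressed,
\begin{align*}
2\langle D(v)-D(v'),v-v'\rangle+\|g(v)-g(v')\|_{\ell^2(H)}^2
&\le C(1+\|v'\|_V^2)\|v-v'\|^2,\\
2\langle D(v),v\rangle+\|g(v)\|_{\ell^2(H)}^2
&\le C(1+\|v\|^2)-\nu\|v\|_V^2,\\
\|D(v)\|_{V'}^2&\le C(1+\|v\|_V^2)(1+\|v\|^2).
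\end{align*}
If $u$ and $\tilde u$ are two solutions, the first inequality shows that
$\exp(-C\int_0^t(1+\|\tilde u\|_V^2)ds)\|u-\tilde u\|^2$ is a nonnegative
local supermartingale starting at $0$. This proves uniqueness.

For existence we may assume that $u_0$ is bounded in $V$, and afterwards patch
solutions over the events $\{k-1\le\|u_0\|_V<k\}$. We use
\cite[Theorem~5.1.3]{LR} with $\alpha=\beta=2$. It states that hemicontinuity,
the three inequalities above and linear growth of $g$ in $H$ give, for
$u_0\in L^4(\Omega;H)$, an adapted solution of \eqref{eq} in $V'$. This
solution $u$ has continuous paths in $H$ and lies in
$L^2(\Omega\times(0,T);V)$.

It follows that $\phi(t,u)$ and $g(t,u)$ are square integrable on
$\Omega\times(0,T)$, with values in $H$ and $\ell^2(V)$. By the linear theory
\cite[Theorem~4.2.4]{LR} in the triple $\DA\subset V\subset H$, the solution
of
\[
dz+\nu Az\,dt=\phi(t,u)\,dt+g(t,u)\,d\WW,\qquad z(0)=u_0,
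\]
has paths in $C([0,T];V)\cap L^2(0,T;\DA)$. Along each path, $w=u-z$ solves
the linear problem
\[
w'+\nu Aw+B(u,w)=-B(u,z),\qquad w(0)=0 .
\]
Both $u$ and $\nabla z$ belong to $L^4((0,T)\times\OO)$, so the right side is
in $L^2(0,T;H)$. Moreover,
$|\langle B(u,v),Av\rangle|\le\frac\nu4\|Av\|^2+C\|u\|_{L^4}^4\|v\|_V^2$ for
$v\in\DA$. The Galerkin method therefore gives a solution of the linear
problem in $L^2(0,T;\DA)\cap H^1(0,T;H)\subset C([0,T];V)$. Solutions in
$C([0,T];H)\cap L^2(0,T;V)$ are unique by the energy identity, which is valid
because $\|B(u,w)\|_{V'}\le\|u\|_{L^4}\|w\|_{L^4}$. Hence $w$, and with it
$u$, has the required regularity.
\end{proof}

The last lemma concerns the deterministic equation. For $a>0$ its proof uses a
small radial vortex carried by the rigidly rotating core of a larger one. Such
locally radial Euler flows are known; see \cite{EFR}, and \cite{CrF} for a
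translating version. For $a=0$ it uses the classical fact that the vorticity
of a no-slip field is orthogonal to harmonic functions \cite{QV}. Growth of
the enstrophy in the inviscid limit on a fixed domain is discussed in
\cite{K}. Here we also shrink the flow towards a boundary point. This
preserves the energy and increases $\|\rho^a\nabla u\|$ exactly when $a<1$.

\begin{Lemma}\label{amplify}
Let $0\le a<1$ and $j\ge1$. There is $v\in\mathcal V$ such that the solution
$u$ with $g=0$, $\phi=0$ and $u(0)=v$ satisfies
\[
\|\rho^a\nabla v\|\ge\Lambda(v)^j,\qquad
\sup_{t\le T}\|\rho^a\nabla u(t)\|\ge2^j\|\rho^a\nabla v\| .
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: rescaling.} Place the origin at a point of $\overline\OO$ where
$x_2$ is smallest. Then $\OO_\varepsilon=\varepsilon^{-1}\OO$ lies in
$\HH=\{x_2>0\}$. Each compact subset of $\HH$ is contained in
$\OO_\varepsilon$ for small $\varepsilon$, and on it
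$\rho_\varepsilon=\dist(\cdot,\partial\OO_\varepsilon)$ converges uniformly to
$x_2$.

Let $U_0\in C_c^\infty(\HH)^2$ be nonzero and divergence-free, and let
$\mu>0$. For small $\varepsilon$, let $U^{\mu,\varepsilon}$ be the solution of
the unforced no-slip Navier--Stokes equation in $\OO_\varepsilon$ with
viscosity $\mu$ and datum $U_0$. Then
\[
u(t,x)=\frac{\nu}{\mu\varepsilon}\,
U^{\mu,\varepsilon}\Big(\frac{\nu t}{\mu\varepsilon^2},\frac x\varepsilon\Big)
\]
solves the equation in $\OO$ with viscosity $\nu$, and
$v=u(0)\in\mathcal V$. At corresponding times, and for any $\beta\ge0$,
\[
\|u\|=\frac\nu\mu\|U^{\mu,\varepsilon}\|,\qquad
\|\rho^\beta\nabla u\|=\frac\nu\mu\,\varepsilon^{\beta-1}
\|\rho_\varepsilon^\beta\nabla U^{\mu,\varepsilon}\| .
\]
Keep $U_0$ and $\mu$ fixed and let $\varepsilon\to0$. Then
$\Lambda(v)=O(|\log\varepsilon|)$, whereas
$\|\rho^a\nabla v\|\ge c\,\varepsilon^{a-1}$ with $c>0$. So the first
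inequality of the lemma holds for small $\varepsilon$, and also
$\pi\mu\varepsilon^2/\nu\le T$.

Suppose that the lemma is false. Then for every $U_0$ we can choose
$\mu_k\to0$ and $\varepsilon_k\to0$ such that $U^k=U^{\mu_k,\varepsilon_k}$
satisfies
\begin{equation}\label{contra}
\sup_{0\le s\le\pi}\|\rho_{\varepsilon_k}^a\nabla U^k(s)\|
\le2^j\|\rho_{\varepsilon_k}^a\nabla U_0\| .
\end{equation}
We extend $U^k$ by zero to $\HH$, and note that $\|U^k(s)\|\le\|U_0\|$. It
remains to find a field $U_0$ for which \eqref{contra} is impossible.

\emph{Step 2: the case $a>0$.} Fix $0<\sigma<\frac18$ with
$2^j(3\sigma)^a\le\frac12$, and let $x_*=(0,1)$. Consider the smooth fields
\[
\Theta_0(x)=\theta_0(|x-x_*|)\,(x-x_*)^\perp,\qquad
\Theta_1(x)=\theta_1(|x|)\,x^\perp .
\]
Here $\theta_0=1$ on $[0,1-\sigma]$, $\theta_0=0$ on $[1-\sigma/2,\infty)$,
and $0\ne\theta_1\in C_c^\infty((0,\sigma))$. Let
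$\gamma(s)=x_*+(1-2\sigma)(\sin s,-\cos s)$, so that
$\gamma'=(\gamma-x_*)^\perp$. For $\kappa>0$ set
\[
U(s,x)=\Theta_0(x)+\kappa\,\Theta_1(x-\gamma(s)),\qquad U_0=U(0,\cdot).
\]
This field is divergence-free and supported in a fixed compact subset of
$\HH$.

We check that $U$ solves the Euler equation. Each $\Theta_i\cdot\nabla\Theta_i$
is a radial field, hence a gradient. On the support of the small vortex we have
$\Theta_0=(x-x_*)^\perp$. With $\xi=x-\gamma(s)$, the remaining terms of
$\partial_sU+U\cdot\nabla U$ therefore add up to
\[
\kappa\big(\xi^\perp\cdot\nabla\Theta_1(\xi)+\Theta_1(\xi)^\perp\big)
=-2\kappa\,\theta_1(|\xi|)\,\xi,
\]
which is also a gradient.

For large $k$ the support of $U$ lies in $\OO_{\varepsilon_k}$. The energy
estimate for the difference reads
\[
\frac12\frac d{ds}\|U^k-U\|^2
\le\|\nabla U\|_{L^\infty}\|U^k-U\|^2+\mu_k\|\Delta U\|\,\|U^k-U\| .
\]
Thus $U^k(\pi)\to U(\pi)$ in $L^2$. At $s=0$ the small vortex lies in
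$\{x_2\le3\sigma\}$. At $s=\pi$ it lies in the disc of radius $\sigma$ about
$(0,2-2\sigma)$, on which $\rho_{\varepsilon_k}\ge1$ for large $k$. By
\eqref{contra} and the lower semicontinuity of the Dirichlet integral on this
disc,
\[
\kappa\|\nabla\Theta_1\|-\|\nabla\Theta_0\|\le2^j\|x_2^a\nabla U_0\|
\le2^{j+1}\|\nabla\Theta_0\|+\tfrac12\kappa\|\nabla\Theta_1\| .
\]
This is false for large $\kappa$.

\emph{Step 3: the case $a=0$.} Let $U_0$ be arbitrary for the moment. By
\eqref{contra}, $U^k(s)$ is bounded in $H_0^1(\HH)^2$, uniformly in $k$ and in
$s\le\pi$. It belongs to the $L^2$ closure $H(\HH)$ of the divergence-free
test fields on $\HH$. For each such test field $\Psi$ and for large $k$,
\begin{equation}\label{weakform}
\langle U^k(s)-U_0,\Psi\rangle
=\int_0^s\Big(\int_\HH U^k\otimes U^k:\nabla\Psi\,dx
+\mu_k\langle U^k,\Delta\Psi\rangle\Big)ds' .
\end{equation}
So the functions $\langle U^k(\cdot),\Psi\rangle$ are equi-Lipschitz. By the
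Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence satisfies
$U^k(s)\to U(s)$ weakly in $H(\HH)$ for every $s$, where $U$ is weakly
continuous and $U(0)=U_0$. The limit is bounded in $H_0^1(\HH)^2$. By
Rellich's theorem, both the convergence and the continuity in $s$ are strong
in $L^2$ of bounded sets.

We pass to the limit in \eqref{weakform} with $\Psi=\nabla^\perp\psi$. Writing
$\omega=\curl U$, we obtain
\begin{equation}\label{vort}
\int_\HH(\omega(s)-\omega(0))\psi\,dx
=\int_0^s\!\!\int_\HH\omega\,U\cdot\nabla\psi\,dx\,ds',
\qquad\psi\in C_c^\infty(\HH).
\end{equation}
This identity extends to all smooth $\psi\in L^2(\HH)\cap W^{1,\infty}(\HH)$.
To see this, take a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,1]$ and
$\chi=1$ on $[2,\infty)$, and put $\chi_m(x)=\chi(mx_2)(1-\chi(|x|/m))$. Then
$|\nabla\chi_m|\le C/x_2$, and $\chi_m=1$ on any given compact subset of $\HH$
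for large $m$. By Hardy's inequality on $\HH$, the function $|\omega||U|/x_2$
is integrable over $(0,\pi)\times\HH$. We may therefore test with
$\chi_m\psi$ and use dominated convergence.

Now choose $\psi(x)=\operatorname{Re}\,(x_1+i(x_2+1))^{-2}$. Then
$\nabla^\perp\psi$ is the gradient of a harmonic conjugate and is square
integrable, so it is orthogonal to $H(\HH)$. Hence
$\int\omega(s)\psi\,dx=-\langle U(s),\nabla^\perp\psi\rangle=0$ for all $s$.
By \eqref{vort}, the function
\[
Q(s)=\int_\HH\omega\,U\cdot\nabla\psi\,dx
=-\int_\HH U\otimes U:\nabla\nabla^\perp\psi\,dx
\]
vanishes for a.e.\ $s$. It is continuous, because $U$ is bounded in $L^2$ and
continuous in $L^2$ of bounded sets, while $\nabla^2\psi$ is bounded and tends
to zero at infinity. Consequently $Q(0)=0$, that is,
\[
\int_\HH U_0\otimes U_0:\nabla\nabla^\perp\psi\,dx=0\qquad\text{for every }U_0 .
\]
Take $0\ne\vartheta\in C_c^\infty(\HH)$ supported in a disc on which
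$\partial_1\partial_2\psi$ has a strict sign, and let
$U_0=\nabla^\perp(n^{-1}\vartheta\sin nx_1)$. Then
$U_0=(0,\vartheta\cos nx_1)+O(1/n)$. As $n\to\infty$, the last integral tends
to $\frac12\int\vartheta^2\partial_1\partial_2\psi\,dx\ne0$. This
contradiction proves the lemma.
\end{proof}

\end{document}
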